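# "Who Are Your Friends?" in Any Dimension — Perfect Network Formation in Latent Spaces of Negative Type

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wong and Marbach showed that users evenly spaced on a ring can identify their similar peers by comparing noisy friend lists. We ask when this remains possible if users are placed arbitrarily and the dimension is unrestricted. Suppose that link probabilities decay exponentially in a metric of negative type, such as the Euclidean, Hamming or Jaccard distance, and that every user's socialness is bounded below. Consider a user with about $\lambda$ friends who wants the $K$ peers whose similarity to her is at least $1-\delta$, where $\delta$ is bounded away from 1. We give a polynomial-time, two-hop mechanism that finds this set with $o(K)$ errors whenever $K\delta\gg\sqrt\lambda$ and few users lie near its boundary. The bound involves neither the dimension nor the network size $n$. For distances built by summing over attributes, negative type is also necessary for such a guarantee. In particular, one exists for $\ell_p$ feature vectors exactly when $p\le2$. Under the planted clique conjecture, no polynomial-time mechanism weakens our condition by a polynomial factor in the worst case. With known socialness and known $K$, exhaustive search needs only $K\delta^2\gg\log n$.**

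## I. Introduction

A member of a peer-to-peer or social network learns about other members through noisy encounters. Her resulting friend list omits many people who share her interests and includes many who do not. Wong and Marbach [1] asked whether exchanging lists can remove this noise. They called the outcome *perfect network formation* when both kinds of error are negligible relative to the number of similar peers.

They answered the question for users evenly spaced on a ring. If lists have length about $\lambda$, thresholding the overlap of two lists succeeds at resolutions between $\omega(\lambda^{3/4}\log^{1/4}n)$ and $O(\lambda)$ hops. They left more general latent spaces open. They also noted that their threshold depends on every user's socialness, which would not be known in practice.

Interests such as movie ratings or file collections have many coordinates and are unevenly distributed. Uneven placement already defeats the overlap rule on a line (Section IV-A). High dimension causes a deeper problem. The usual way to denoise a distance is to average over users who are nearly identical to one endpoint, and in high dimension there may be no such users.

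We show that nearly identical users are unnecessary when the distance has *negative type*. Throughout, socialness and the target similarity $1-\delta$ are bounded below, and few users lie near the boundary of the desired neighborhood. Our contributions are the following.

(a) In every latent space of negative type, with any placement of users, a two-hop polynomial-time mechanism achieves perfect network formation for each user with $K\delta\gg\sqrt\lambda$. It is not told the geometry or the other users' socialness. On the ring it recovers the range of [1] without the logarithmic factors.

(b) Among distances built by summing over attributes, those of negative type are the only ones that admit a dimension-free guarantee. For any other, there are instances on which every mechanism fails although half of the network is similar to the user.

(c) Under the planted clique conjecture, the condition in (a) is optimal up to subpolynomial factors for efficient mechanisms that must handle all these spaces. At the scaling of the ring, this computational threshold is the $\lambda^{3/4}$ of [1]. We also locate the smaller information-theoretic threshold.

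## II. Related Work

Sarkar, Chakrabarti and Moore [2] and Abraham et al. [3] analyze common-neighbor methods for uniform or nearly uniform points in Euclidean space of fixed dimension. In one dimension, methods that exploit the ordering reach finer precision than ours [4], [5]. In growing dimension, recovery has been studied for specific random placements, such as uniform points on a sphere [6].

The closest work is that of Huang, Jiradilok and Mossel. On $D$-dimensional manifolds they estimate distances in dense graphs to within $n^{-2/(D+5)}$, up to logarithms [7]. In general metric measure spaces they obtain error $O(r)$ when every ball of radius $r$ contains $\Omega(r^{-2}\log n)$ points, and show that this scale is optimal [8]. The latter algorithm is shown to be efficient at fixed accuracy, and they ask whether higher accuracy involves a computational gap. To obtain perfect network formation from such a bound, one needs populated balls much smaller than the desired neighborhood. We assume only that the desired neighborhood itself is populated.

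Chatterjee [9] estimates any bounded positive semidefinite matrix with mean squared error $O(n^{-1/2})$. This bound is dimension-free, but it is an average over all entries and says nothing about a given user. For a typical user it allows order $\sqrt n/\delta^2$ mistakes, whereas our scale is $\sqrt\lambda/\delta$. Entrywise bounds for kernels of infinite rank are available under assumptions on their eigenvalues [10].

We borrow several tools. Applying a learned projection to held-out edges comes from spectral algorithms for planted partitions [11], [12]. The connection between negative type and positive definiteness is due to Schoenberg [13]. Our converse uses two distinct distributions at energy distance zero, a phenomenon studied by Lyons [15]. Our reduction adapts the Gaussianization, diagonal planting and reflection techniques of [16], [17]. Our exhaustive search combines a search over dense sets, as in [8], with Maurey's sampling argument [18]. Its matching lower bound is the standard one for a hidden community [19].

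## III. Model and Problem Statement

**User Distance Function:** Let $V$ be a set of $n$ users. A symmetric function $d\ge0$ with zero diagonal has *negative type* if
$$\sum_{v,w}z_vz_w\,d(v,w)\le0\qquad\text{whenever}\qquad\sum_vz_v=0 .$$
Examples include the $\ell_p$ distances for $1\le p\le2$ in any dimension, the Hamming and Jaccard distances, tree metrics and the ring [14]. If $d$ has negative type, then so does $d^\gamma$ for $0<\gamma\le1$, and the matrix $(e^{-td(v,w)})$ is positive semidefinite for every $t>0$ [13].

A *similarity matrix* is a symmetric matrix $G$ with entries in $[0,1]$ and unit diagonal. The similarity associated with a distance is $G_{vw}=e^{-d(v,w)}$. Our positive results use only $G\succeq0$. They therefore also cover Gaussian kernels on Euclidean space and power laws $(1+d)^{-s}$ in a distance of negative type.

**Neighborhood Discovery:** Fix a constant $c\in(0,1)$. User $v$ has socialness $C_v\in[c,1]$. Independently over ordered pairs $v\ne w$,
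$$\Pr(v\to w)=C_vG_{vw}. \tag{1}$$
Let $A$ be the adjacency matrix, with zero diagonal, and let $S_v=\{w:A_{vw}=1\}$ be the list of $v$.

Fix a user $u$, and write $g_v=G_{uv}$ and $m_v=1-g_v$. For a *resolution* $\delta\in(0,1-c]$, her desired neighborhood is
$$B=\{v\ne u:m_v\le\delta\},\qquad K=\#B\ge1 .$$
When $G=e^{-d}$, this is the ball of radius $-\log(1-\delta)$. Let $\lambda$ be an integer such that
$$\sum_wG_{vw}\le\lambda\qquad\text{for all }v\in B\cup\{u\}. \tag{2}$$
All other degrees are unrestricted. If $G=e^{-d}$ for a metric $d$, the triangle inequality shows that $\lambda=\lceil c^{-1}\sum_wg_w\rceil$ satisfies (2). In that case $\lambda$ has the order of $1+\mathbb E[\#S_u]$.

**Neighborhood Refinement:** The mechanism takes $\delta$, $\lambda$ and $C_u$ as inputs. Put $\tau=\sqrt\lambda$ and $\delta_j=4^j\delta$. Let $J\ge0$ be the least integer with $\delta_{J+1}\ge1$. For a nonnegative vector $x$, let $\operatorname{top}(x)$ be the sum of its $\lambda$ largest entries, or of all entries if there are fewer. We write $A[U]$ for a principal submatrix and $\|\cdot\|$ for the Euclidean and operator norms. The absolute constant $\kappa$ is fixed in Lemma 1.

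User $u$ divides the other users into two halves by fair coins. She runs the following procedure twice, with each half serving once as the *target*. Her final neighborhood $N_u$ is the union of the two outputs.

1. *Colors.* Target users get color $0$. Each remaining user independently gets color $j\in\{1,\dots,J\}$ with probability $2^{-j-1}$, and otherwise gets color $*$. Including the initial coin toss, color $*$ has probability at least $1/4$, and
$$p_j:=\Pr(\text{color}=j\mid\text{color}\in\{0,\dots,j\})\ge2^{-j-2}.$$

2. *Candidates.* User $u$ requests the lists of her friends of color $*$, using only the first $2\lambda$ such friends. She discards lists longer than $2\lambda$. Let $U'$ consist of the users on the remaining lists, excluding $u$ and users of color $*$. She requests the lists of the members of $U'$. Let $U_J$ consist of those members whose in-degree and out-degree in $A[U']$ are both at most $2\lambda$.

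3. *Filtering.* For $j=J,\dots,0$, she finds a symmetric matrix $W_j$ that solves
$$\text{minimize }\operatorname{top}(\operatorname{diag}W)\quad\text{subject to}\quad 0\preceq W\preceq I,\quad\|A[U_j](I-W)\|\le\kappa\tau. \tag{3}$$
She computes the scores $s^{(j)}=W_jy^{(j)}$, where
$$y^{(j)}_v=\frac{A_{uv}\,\mathbf 1\{v\text{ has color }j\}}{C_up_j},\qquad v\in U_j .$$
For $j\ge1$, the set $U_{j-1}$ consists of the users $v\in U_j$ that do not have color $j$ and satisfy $s^{(j)}_v\ge1-\delta_j$. The output is $\{v\in U_0:s^{(0)}_v\ge1-\delta\}$.

Program (3) looks for a strong smoothing filter that changes the candidates' lists by no more than the noise level. User $u$ then applies that filter to a fresh part of her own list.

The procedure contacts $O(\lambda^2)$ users, all within two hops of $u$. Program (3) is a semidefinite program, and $W=I$ is always feasible. An additive error of 1 in its objective or its norm constraint affects only the constants below. Once the lists are read, the computation is therefore polynomial in $\lambda$ and $\log(1/\delta)$.

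**Research Questions:** At which resolutions does this mechanism succeed? Which latent spaces permit any mechanism to succeed regardless of dimension? Could a different mechanism reach a finer resolution?

## IV. Main Results

We consider sequences of systems with $n\to\infty$ and $c$ fixed. The following criterion is equivalent to Definition 1 of [1].

**Definition 1.** *A mechanism achieves* perfect network formation *for $u$ if $\#(N_u\triangle B)/K\to0$ in probability.*

Users with $m_v$ arbitrarily close to $\delta$ cannot be classified reliably. We therefore count the mistakes that are at least a given margin from the boundary:
$$\operatorname{err}_\eta=\#\{v\in N_u\triangle B:\ |m_v-\delta|\ge\eta\delta\}.$$
A sequence has *thin boundary* if
$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \frac{\#\{v:|m_v-\delta|<\eta\delta\}}{K}=0 .$$

**Theorem 1.** *Consider model (1) with $G\succeq0$, $C_v\in[c,1]$, $0<\delta\le1-c$, and $\lambda$ satisfying (2). There is a constant $M$, depending only on $c$, such that for every user $u$ and all $\xi,\eta\in(0,1]$ the mechanism of Section III satisfies*
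$$\Pr(\operatorname{err}_\eta>\xi K)\le\frac{M}{\xi\eta^2}\cdot\frac{\sqrt\lambda}{K\delta}. \tag{4}$$
*In particular, it achieves perfect network formation on every sequence with thin boundary and $K\delta/\sqrt\lambda\to\infty$.*

As an example, take the ring of [1], where $G_{vw}=e^{-2(\text{hops})/\lambda(n)}$, and a radius of $\Delta=O(\lambda(n))$ hops that does not exceed the diameter. Then $\lambda\asymp\lambda(n)$, $K\asymp\Delta$ and $\delta\asymp\Delta/\lambda$. The condition becomes $\Delta\gg\lambda^{3/4}$, and the boundary is thin. No relation between $\lambda$ and $\log n$ is needed.

At a fixed resolution the condition is $K\gg\sqrt\lambda$, in any dimension. Thus the similar peers may form a vanishing fraction of the user's initial list.

Some knowledge of $C_u$ is unavoidable. Adding a constant to all distances between distinct users preserves negative type and can change $B$. It can be offset exactly in (1) by rescaling the socialness parameters.

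### A. Comparison with the Overlap Rule

Place $u$ at $0$ on the real line, $K$ users at $-1$, and $10K$ users at $2$. Let $C_v=1$ and $G=e^{-d}$. The expected overlap of $S_u$ with the list of a user at $-1$ is about $(e^{-1}+10e^{-5})K\approx0.44K$. For a user at $2$ it is about $(e^{-4}+10e^{-2})K\approx1.37K$.

The overlaps concentrate, so the overlap rule ranks every distant user above every close one. Theorem 1 applies to this example at radius $3/2$. The cost of this generality is that one threshold is replaced by the programs (3).

### B. Negative Type Is Necessary

Let $\mathcal X$ be a set of attribute values. Let $\rho\ge0$ be a symmetric dissimilarity on $\mathcal X$ with zero diagonal, and fix $\gamma\in(0,1]$. A *$\rho$-instance* gives each user a feature vector $f_v\in\mathcal X^D$, for an arbitrary finite $D$, and sets
$$d(v,w)=\Big(\sum_{i=1}^D\omega_i\,\rho(f_{v,i},f_{w,i})\Big)^{\gamma},\qquad G=e^{-d},$$
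with weights $\omega_i\ge0$.

**Theorem 2.** *(a) If $\rho$ has negative type, Theorem 1 applies to all $\rho$-instances.*

*(b) Otherwise, there are constants $\delta\in(0,1)$ and $\eta,\xi>0$ such that for every $K$ there is a $\rho$-instance with $n=2K+1$, $\#B=K$, $C_v=1/2$, and $|m_v-\delta|\ge\eta\delta$ for all $v$, with the following property. If the users other than $u$ are labeled uniformly at random, every mechanism has*
$$\mathbb E[\#(N_u\triangle B)]\ge\xi K,$$
*even if it sees the whole graph and has unlimited computation.*

The instances in (b) have $K\delta/\sqrt\lambda\asymp\sqrt n$, and their dimension grows with $n$.

Taking $\rho(x,y)=|x-y|^p$ and $\gamma=1/p$ gives the $\ell_p$ distance. This $\rho$ has negative type for $p\le2$ [13]. It does not for $p>2$, as the coefficients $(1,-2,1)$ at the points $0,1,2$ show. Every finite metric embeds in $\ell_\infty$. Hence, for $1\le p\le\infty$, **a dimension-free guarantee holds in $\ell_p$ if and only if $p\le2$.**

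### C. Optimality of the Resolution

We use the search form of the *planted clique conjecture*. It states that for each fixed $\theta\in(0,1/2)$, no randomized polynomial-time algorithm recovers, with probability tending to one, a clique of size $\lceil N^\theta\rceil$ planted uniformly in an $N$-vertex random graph of edge probability $1/2$.

**Theorem 3.** *Assume the planted clique conjecture, and fix $0<a<1/2$ and $a<b<a+1/2$. No randomized polynomial-time mechanism achieves perfect network formation on all sequences of $\ell_1$ instances with thin boundary, $C_v\ge1/2$, $\lambda=n$, and*
$$\delta=n^{-a+o(1)},\qquad K=n^{b+o(1)}.$$
*This holds even if the mechanism is given the whole graph, $\delta$, $K$ and all $C_v$.*

**Theorem 4.** *(a) Suppose that $G\succeq0$ and $K\delta^2/\log n\to\infty$. An exhaustive search that is given the whole graph, $\delta$, $K$ and all $C_v$ has $\operatorname{err}_\eta/K\to0$ in probability for every fixed $\eta>0$. It therefore achieves perfect network formation if the boundary is thin.*

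*(b) Suppose that $\delta\le1/4$, $K\le n^{1-\Omega(1)}$ and $K\delta^2=o(\log n)$. Then no mechanism achieves perfect network formation on all $\ell_1$ instances with thin boundary and these parameters.*

For $\lambda=n$, $\delta=\lambda^{-a}$ and $K=\lambda^b$, with $0<a<1/2$ and $0<b<1$, the worst case over spaces of negative type is as follows, up to subpolynomial factors.

| Range | Perfect network formation (thin boundary) |
|---|---|
| $b<2a$ | impossible |
| $2a<b<a+\frac12$ | possible, but at least as hard as planted clique |
| $b>a+\frac12$ | achieved in two hops and polynomial time |

The ring has $K\asymp\delta\lambda$, that is, $b=1-a$. On this line the computational threshold is $K=\lambda^{3/4}$. The ring itself is an easier instance, but its exponent in [1] is the best that an efficient mechanism can guarantee across all these geometries, assuming the conjecture.

## V. Proofs

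The letter $M$ denotes constants that depend only on $c$. When $G\succeq0$, choose unit vectors $\phi_v$ with $G_{vw}=\langle\phi_v,\phi_w\rangle$. Then $\|\phi_u-\phi_v\|^2=2m_v$.

### A. Proof of Theorem 1

Put $P=\operatorname{diag}(C_v)\,G$, so that $\|P-\mathbb EA\|\le1$. Since $g_v\ge c$ on $B$, condition (2) gives
$$K\le\lambda/c. \tag{5}$$
We analyze one of the two runs. Let $B_0$ be the set of members of $B$ with color $0$.

We use the following bound of Bandeira and van Handel [20, Corollary 3.12 and Remark 3.13], applied to the symmetric dilation. There is an absolute constant $\kappa_0$ with this property. If a $k\times k$ matrix $Z$ has independent centered entries in $[-1,1]$, and the variances in each row and each column sum to at most $\sigma^2$, then
$$\Pr\big(\|Z\|>\kappa_0(\sigma+t)\big)\le2ke^{-t^2}\qquad(t\ge0). \tag{6}$$

**Lemma 1.** *Let $\kappa=3\kappa_0+2$. Then $\mathbb E[\#(B_0\setminus U_J)]\le M$. Moreover, the event*
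$$\mathcal E=\{\|(A-P)[U_J]\|\le(\kappa-1)\tau\}$$
*fails with probability at most $Me^{-\lambda/4}$.*

*Proof.* By (2) and Chernoff's bound, all in-degrees and out-degrees of users in $B\cup\{u\}$ are at most $2\lambda$, except with probability $2(K+1)e^{-\lambda/3}$. By (5), this exception contributes at most $M$ to the expectation.

Outside the exception, a user $v\in B_0$ belongs to $U_J$ whenever some $w\in B\setminus\{v\}$ has color $*$ and $A_{uw}=A_{wv}=1$. For fixed $v$, these events are independent over $w$, and each has probability at least $c^3G_{wv}/4$. The probability that none occurs is at most $\exp(-c^3(h_v-1)/4)$, where $h_v=\sum_{w\in B}G_{wv}$.

For every $T\subseteq B$,
$$\sum_{v\in T}h_v\ \ge\ \Big\|\sum_{v\in T}\phi_v\Big\|^2\ \ge\ \Big(\sum_{v\in T}g_v\Big)^2\ \ge\ c^2(\#T)^2 .$$
Hence the $i$th smallest $h_v$ is at least $c^2i$. Summing the resulting geometric series proves the first claim.

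For the second claim, condition on the colors, on $S_u$, and on the lists of the users of color $*$. This fixes $U'$, with $\#U'\le4\lambda^2$, and reveals no entry of $A[U']$. Let $U''$ consist of the members of $U'$ whose expected in-degree and out-degree within $U'$ are both at most $4\lambda$.

By Chernoff's bound, each member of $U'\setminus U''$ enters $U_J$ with probability at most $e^{-\lambda/2}$. By (6) with $\sigma=2\tau$ and $t=\tau$, we have $\|(A-P)[U'']\|\le3\kappa_0\tau+1$, except with probability $8\lambda^2e^{-\lambda}$. If this bound holds and $U_J\subseteq U''$, then $\mathcal E$ holds. ∎

The next lemma is deterministic. It shows that a filter that nearly preserves the candidates' lists must also nearly preserve the similarity vector of $u$, although the list of $u$ does not appear in (3).

**Lemma 2.** *Let $U\subseteq V\setminus\{u\}$ satisfy $\|(A-P)[U]\|\le(\kappa-1)\tau$ and $\#(B\cap U)\ge K/4$. Let $W$ solve (3) on $U$, and restrict $g$ and $m$ to $U$. Then*
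$$\|(I-W)g\|^2\le M\Big(\frac\lambda K+\tau\delta\Big), \tag{7}$$
$$\sum_{v\in U}g_vW_{vv}\le1+\frac{2\operatorname{top}(m)}{\tau}. \tag{8}$$

*Proof.* Restrict all matrices to $U$, and put $Q=I-W$. Since $\|Q\|\le1$ and $W$ is feasible, $\|PQ\|\le2\kappa\tau$. Hence $\|GQ\|\le2\kappa\tau/c$.

Let $\Phi$ have columns $\phi_v$, $v\in U$. Let $\beta$ be the uniform probability vector on $B\cap U$, and put $\psi=\phi_u-\Phi\beta$. Then $\|\beta\|^2\le4/K$, and $\|\psi\|^2\le2\delta$ by convexity. Also,
$$g=\Phi^{\top}\phi_u=G\beta+\Phi^{\top}\psi .$$
We have $\|QG\|=\|GQ\|$ and $\|Q\Phi^{\top}\|^2=\|QGQ\|\le\|GQ\|$. Therefore
$$\|Qg\|^2\le\frac{8\|GQ\|^2}{K}+4\delta\|GQ\|,$$
which gives (7).

For (8), we construct a feasible matrix with small diagonal. The matrix $H=G-gg^{\top}$ is the Gram matrix of the vectors $\phi_v-g_v\phi_u$. Thus $H\succeq0$ and $H_{vv}=1-g_v^2\le2m_v$. Let $\Pi_H$ project onto the eigenvectors of $H$ with eigenvalue greater than $\tau$. Let $\Pi$ project onto the span of these eigenvectors and $g$. Then
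$$G(I-\Pi)=H(I-\Pi_H)(I-\Pi)$$
has norm at most $\tau$. It follows that $\|A(I-\Pi)\|\le\kappa\tau$, so $\Pi$ is feasible.

Write $\Pi=\Pi_H+zz^{\top}$ with $\|z\|\le1$. Since $\Pi_H\preceq H/\tau$, we get $\Pi_{vv}\le z_v^2+2m_v/\tau$. By optimality,
$$\operatorname{top}(\operatorname{diag}W)\le\operatorname{top}(\operatorname{diag}\Pi)\le1+2\operatorname{top}(m)/\tau .$$
Finally, $0\le g_v\le1$ and $\sum_vg_v\le\lambda$ imply $\sum_vg_vW_{vv}\le\operatorname{top}(\operatorname{diag}W)$. ∎

Inequality (8) explains the repeated filtering. Removing distant candidates lowers $\operatorname{top}(m)$, and this lowers the variance in the next round.

*Proof of Theorem 1.* We may assume $\tau\le K\delta$, since otherwise (4) is trivial. Together with (5), this gives
$$c\le\lambda/K\le\tau\delta. \tag{9}$$

*Independence.* Let $\mathcal F_j$ be generated by the following data:

- all lists $S_v$ with $v\ne u$;
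- the color classes $*,J,\dots,j+1$;
- the entries $A_{uv}$ for users $v$ in those classes.

The set $U_j$, the matrix $W_j$ and all earlier scores are $\mathcal F_j$-measurable. Every member of $U_j$ has a color in $\{0,\dots,j\}$. Given $\mathcal F_j$, the variables $y^{(j)}_v$ for $v\in U_j$ are therefore independent, with
$$\mathbb E[y_v^{(j)}\mid\mathcal F_j]=g_v,\qquad\operatorname{Var}(y_v^{(j)}\mid\mathcal F_j)\le\frac{g_v}{C_up_j}\le\frac{2^{j+2}g_v}{c}.$$

*Error in each round.* Let $\varepsilon_j=s^{(j)}-g$ on $U_j$, and define
$$\mathcal E_j=\mathcal E\cap\{\#(B\cap U_j)\ge K/4\},\qquad R_j=\mathbb E\big[\|\varepsilon_j\|^2\,\mathbf 1_{\mathcal E_j}\big].$$
Then $\mathcal E_j\in\mathcal F_j$, and $\mathcal E_j\subseteq\mathcal E_{j+1}$ for $j<J$. Set $\varepsilon_{J+1}=0$ and $R_{J+1}=0$.

Every $v\in U_j$ satisfies $m_v\le\delta_{j+1}+|\varepsilon_{j+1,v}|$. For $j<J$ this holds because $v$ survived round $j+1$. For $j=J$ it holds because $\delta_{J+1}\ge1$. By Cauchy–Schwarz, on $U_j$,
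$$\operatorname{top}(m)\le\lambda\delta_{j+1}+\tau\|\varepsilon_{j+1}\| .$$
On $\mathcal E_j$, Lemma 2, inequality (9) and $W_j^2\preceq W_j$ give
$$\begin{aligned}
\mathbb E\big[\|\varepsilon_j\|^2\mid\mathcal F_j\big]
&=\|(I-W_j)g\|^2+\sum_v(W_j^2)_{vv}\operatorname{Var}(y_v^{(j)}\mid\mathcal F_j)\\
&\le M\tau\delta+\frac{2^{j+2}}c\big(1+2\tau\delta_{j+1}+2\|\varepsilon_{j+1}\|\big).
\end{aligned}$$
Taking expectations and using (9) again,
$$R_j\le M2^j\big(4^j\tau\delta+\sqrt{R_{j+1}}\big).$$
Put $r_j=R_j/(8^j\tau\delta)$. Since $\tau\delta\ge c$, we obtain $r_j\le M'(1+\sqrt{r_{j+1}})$ for a constant $M'=M'(c)\ge1$. Downward induction gives $r_j\le4M'^2$. Hence
$$R_j\le M8^j\tau\delta. \tag{10}$$

*Counting mistakes.* A member of $B_0$ removed in round $j\ge1$ has $|\varepsilon_{j,v}|\ge\delta_j-\delta\ge\delta_j/2$. A member of $U_0$ counted by $\operatorname{err}_\eta$ has $|\varepsilon_{0,v}|\ge\eta\delta$. Define
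$$\Xi=\#(B_0\setminus U_J)+\sum_{j=1}^J\frac{4\|\varepsilon_j\|^2}{\delta_j^2}\mathbf 1_{\mathcal E_j}+\frac{\|\varepsilon_0\|^2}{\eta^2\delta^2}\mathbf 1_{\mathcal E_0}.$$
By (10), the $j$th term of the sum has expectation at most $M2^{-j}\tau/\delta$. With Lemma 1, this gives $\mathbb E\,\Xi\le M\tau/(\eta^2\delta)$.

Suppose that $\mathcal E$ holds, $\#B_0\ge3K/8$ and $\Xi\le\xi K/8$. Downward induction on $j$ shows that $\#(B_0\setminus U_j)\le\Xi\le K/8$, and hence that $\mathcal E_j$ holds, for every $j$. The target half then contributes at most $\Xi$ to $\operatorname{err}_\eta$.

By Lemma 1, Chebyshev's inequality and Markov's inequality, the supposition fails with probability at most
$$Me^{-\lambda/4}+\frac{16}K+\frac{M\tau}{\xi\eta^2K\delta}.$$
By (5), the first two terms total at most $M/K\le M\tau/(K\delta)$. A union bound over the two runs proves (4). The last assertion of the theorem follows by letting $n\to\infty$ and then $\eta\to0$. ∎

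### B. Proof of Theorem 2

Nonnegative combinations preserve negative type, and so does taking the power $\gamma$. This proves (a).

For (b), choose a finite subset of $\mathcal X$ on which $\rho$ fails to have negative type. Extend $\rho$ bilinearly to signed measures on this subset. On measures of total mass zero, the quadratic form $\rho(\nu,\nu)$ takes a positive value by assumption. It also takes a negative value, at the difference of two point masses with positive dissimilarity.

On the plane spanned by these two measures, the form is indefinite and hence nondegenerate. The plane therefore contains measures $\nu,\nu'$ with $\rho(\nu,\nu)=0$ and $\rho(\nu',\nu)\ne0$. Since $\nu'$ has mass zero, there are points $x,y$ with $\rho(x,\nu)\ne\rho(y,\nu)$. After scaling, $\nu=\alpha-\beta$ for probability measures $\alpha$ and $\beta$, and
$$\rho(\alpha,\alpha)+\rho(\beta,\beta)=2\rho(\alpha,\beta)=:r .$$

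Consider the following random assignment of two attributes. User $u$ receives $(x,y)$. Independently, $K$ users receive samples from $\alpha\otimes\beta$, and $K$ users receive samples from $\beta\otimes\alpha$. There are finitely many outcomes. For each outcome, create two coordinates that record it, each weighted by the probability of that outcome.

In the resulting deterministic $\rho$-instance, any two distinct users other than $u$ are at distance $r^\gamma$. The distances from $u$ to the two groups are $r_1^\gamma$ and $r_2^\gamma$, where
$$r_1=\rho(x,\alpha)+\rho(y,\beta),\qquad r_2=\rho(x,\beta)+\rho(y,\alpha).$$
These numbers do not depend on $K$, and $r_1-r_2=\rho(x,\nu)-\rho(y,\nu)\ne0$. Choose $\delta$ midway between the two resulting values of $m_v$. Then $B$ is one of the groups, and the margin condition holds for a constant $\eta$.

Generate the random set $B$ by pairing the $2K$ labels uniformly and tossing a fair coin for each pair to decide which member is in $B$. Reveal the pairing to the mechanism. The coin of a pair $\{v,w\}$ affects only the four bits $A_{uv},A_{vu},A_{uw},A_{wu}$. Their success probabilities are constants strictly between 0 and 1.

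Whatever graph is observed, both outcomes of each coin therefore have posterior probability at least some constant $\xi>0$. Every user other than $u$ is misclassified with probability at least $\xi$. ∎

### C. Proof of Theorem 3

Suppose that such a mechanism exists. Take an $N$-vertex graph with a planted clique of size $k=\lceil N^{b-a}\rceil$. Let $h$ be the power of two in $[N^a,2N^a)$, and let $n$ be the least multiple of $h$ that is at least $4N$. Then $kh=n^{b+o(1)}$, with $b<1$. Put $\mu=1/\log n$ and $\sigma=\mu^2/h$. All sampling below can be done in polynomial time, with a total error of $o(1)$ in the law of the final graph.

*Step 1: filling the diagonal.* Draw $t\sim k+\operatorname{Bin}(n-k,1/2)$. With probability $1-o(1)$, we have $t\ge N$. Add $n-N$ vertices whose incident edges are fair coins. Put a 1 on the diagonal at the original vertices and at $t-N$ new ones, and put a 0 elsewhere on the diagonal. Relabel all vertices uniformly.

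Call the resulting symmetric matrix $Y$ and the relabeled clique $T$. Given $t$, the set $T$ and the support of the diagonal form a uniform nested pair of sets of sizes $k$ and $t$. Hence, up to total variation $o(1)$, the set $T$ is uniform, $Y=1$ on $T\times T$, and all other entries on or above the diagonal are independent fair bits.

*Step 2: Gaussian noise.* For $\ell\in\{1,2\}$, let $\varphi_0$ and $\varphi_1$ be the densities of $\mathcal N(0,I_\ell)$ and $\mathcal N(\mu\mathbf 1,I_\ell)$. Replace a bit 1 by a sample from $\varphi_1$. Replace a bit 0 by a sample from the density proportional to $(2\varphi_0-\varphi_1)_+$, obtained by rejection.

Under either Gaussian law, the region where $\varphi_1>2\varphi_0$ has probability $e^{-\Omega(\log^2n)}$. A fair bit is therefore mapped to within that total variation of $\varphi_0$. Use $\ell=2$ for each off-diagonal pair and $\ell=1$ on the diagonal. Up to total variation $o(1)$, this yields
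$$X=\mu\,\mathbf 1_T\mathbf 1_T^{\top}+Z,$$
where $Z$ has independent standard normal entries.

*Step 3: spreading the clique.* Divide the indices into blocks of size $h$. Let $\mathsf H$ be the Sylvester–Hadamard matrix of order $h$. Let $\Omega$ be the orthogonal block-diagonal matrix with blocks $\mathsf H/\sqrt h$. Then
$$X'=\Omega X\Omega^{\top}=\frac\mu h\,xx^{\top}+Z',\qquad x=\sqrt h\,\Omega\mathbf 1_T\in\mathbb Z^n,$$
where $Z'$ again has independent standard normal entries.

The vector $x$ vanishes on blocks that miss $T$. On a block with exactly one member of $T$, it equals the corresponding column of $\mathsf H$. Call that member *good* if its column is not the all-ones column.

Since $kh/n$ is polynomially small and $h\to\infty$, the following holds with probability $1-o(1)$, for a constant $L=L(b)\ge1$. No block has more than $L$ members of $T$, and all but $o(k)$ members are good. Fix such a set $T$. In particular, $|x_v|\le L$ for all $v$.

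*Step 4: friend lists.* Independently for $v\ne w$, set $A_{vw}=1$ with probability
$$\min\big\{1,\tfrac12\exp(\mu X'_{vw}-\mu^2/2)\big\}.$$
Given $T$, these bits are independent. By the Gaussian moment generating function, their means are $\frac12e^{\sigma x_vx_w}$, up to a truncation error smaller than any power of $1/n$. Up to total variation $o(1)$, the graph therefore follows (1) with
$$C_v=\tfrac12e^{\sigma L^2},\qquad d(v,w)=\sigma(L^2-x_vx_w)\quad(v\ne w).$$
This is an $\ell_1$ distance. Indeed, it equals $\sigma L^2\,\mathbb E|\zeta_v-\zeta_w|$ for independent signs $\zeta_v$ with means $x_v/L$.

Let $u$ be the first user with $x_u=1$, and set $\delta=1-e^{-\sigma(L^2-1/2)}=n^{-a+o(1)}$. Then
$$B=\{v\ne u:x_v\ge1\},\qquad K=(1/2+o(1))kh .$$
Because $x$ has integer entries, $|m_v-\delta|\ge\delta/(3L^2)$ for all $v$ when $n$ is large. The boundary is thus thin, and the mechanism returns $N_u$ with $\#(N_u\triangle B)=o(kh)$ with probability $1-o(1)$. This is uniform over the sets $T$ fixed above, since the guarantee applies to every sequence of them.

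*Step 5: decoding.* In each block containing at least $h/4$ members of $N_u$, select the index whose column of $\mathsf H$ has positive set closest to $N_u$ on that block. Let $\widehat T$ be the set of selected indices.

Distinct columns differ in $h/2$ positions. A block with fewer than $h/4$ mistakes is therefore decoded correctly if it misses $T$ or contains a good member. Only $o(k)$ blocks fail these conditions, so $\#(\widehat T\triangle T)=o(k)$.

With probability $1-o(1)$, every vertex outside $T$ has at most $0.6k$ neighbors in $T$ in the graph $Y$, and $T$ is the only $k$-clique. Then $T$ is exactly the set of vertices with at least $3k/4$ neighbors in $\widehat T$. Trying every $u$ and every value of $K$, and checking each result, recovers the clique in polynomial time. Since $b-a<1/2$, this contradicts the conjecture. ∎

### D. Proof of Theorem 4

(a) For $K$-element sets $F,F'\subseteq V\setminus\{u\}$, define
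$$\bar\phi_F=\frac1K\sum_{v\in F}\phi_v,\qquad q(F,F')=\frac1{K^2}\sum_{v\in F,\,w\in F'}\frac{A_{vw}}{C_v}.$$
The mean of $q(F,F')$ is within $1/K$ of $\langle\bar\phi_F,\bar\phi_{F'}\rangle$. Put $t=M\sqrt{(\log n)/K}$ with $M$ large, so that $t=o(\delta)$. By Hoeffding's inequality and a union bound over at most $n^{2K}$ pairs, with probability $1-o(1)$,
$$|q(F,F')-\langle\bar\phi_F,\bar\phi_{F'}\rangle|\le t\qquad\text{for all }F,F'. \tag{11}$$

The mechanism scans the sets with $q(F,F)\ge1-3\delta$ in decreasing order of $q(F,F)$. It retains $F$ unless an already retained set $F'$ satisfies
$$q(F,F)+q(F',F')-2q(F,F')\le5t .$$
It outputs the retained set that has the largest intersection with $S_u$.

Assume (11) and $t\le\delta$. We first show that few sets are retained. Distinct retained sets satisfy $\|\bar\phi_F-\bar\phi_{F'}\|^2>t$. The vectors in a retained set have variance $1-\|\bar\phi_F\|^2\le4\delta$. Sampling $k=\lceil16\delta/t\rceil$ of them with replacement shows that some $k$-tuple has its average within $\sqrt t/2$ of $\bar\phi_F$. Two retained sets cannot share such a tuple, so at most $n^k$ sets are retained.

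Next we show that one retained set is nearly as similar to $u$ as $B$ is. Since $\|\bar\phi_B\|\ge1-\delta$, the set $B$ is scanned. Hence some retained set $F^*$ satisfies
$$\|\bar\phi_{F^*}-\bar\phi_B\|^2\le9t,\qquad\|\bar\phi_{F^*}\|^2\ge\|\bar\phi_B\|^2-2t .$$
With $z=\bar\phi_{F^*}-\bar\phi_B$, we obtain
$$\langle\phi_u,z\rangle=\langle\phi_u-\bar\phi_B,z\rangle+\tfrac12\big(\|\bar\phi_{F^*}\|^2-\|\bar\phi_B\|^2-\|z\|^2\big)\ge-\sqrt{18\delta t}-6t=-o(\delta).$$

The retained family is independent of $S_u$. By Hoeffding's inequality, with probability $1-o(1)$ every retained set $F$ satisfies
$$\Big|\frac{\#(F\cap S_u)}{C_uK}-\langle\phi_u,\bar\phi_F\rangle\Big|\le M\sqrt{\frac{k\log n}K}=O(\sqrt{\delta t})=o(\delta).$$
The output therefore has $\langle\phi_u,\bar\phi_B-\bar\phi_{N_u}\rangle\le o(\delta)$. Since $\#N_u=\#B$,
$$\eta\delta\operatorname{err}_\eta\le\sum_{v\in N_u\triangle B}|m_v-\delta|=K\langle\phi_u,\bar\phi_B-\bar\phi_{N_u}\rangle=o(K\delta).$$

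(b) Choose $B$ uniformly among the $K$-element subsets of $V\setminus\{u\}$, and let $C_v=1/2$. Put $G=1$ within $B\cup\{u\}$, and $G=1-2\delta$ for all other distinct pairs. This is an $\ell_1$ instance with thin boundary: the users in $B\cup\{u\}$ share one point of an equilateral set, and every other user has a point of her own.

Let $\mathbb Q$ be the law of the graph when all off-diagonal similarities equal $1-2\delta$. For each $B$, the law of the graph has Kullback–Leibler divergence $O(K^2\delta^2)$ from $\mathbb Q$.

Call an output successful if $\#(N_u\triangle B)\le K/2$. Such an output has at most $2K$ members and shares at least $K/2$ of them with $B$. An output independent of $B$ therefore succeeds with probability at most
$$p=2^{2K}\big(K/(n-1)\big)^{K/2},$$
and $\log(1/p)$ is at least a constant multiple of $K\log n$. By Fano's inequality, any mechanism succeeds with probability at most
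$$\frac{O(K^2\delta^2)+\log2}{\log(1/p)}=o(1).\qquad∎$$
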